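# A logarithmic law for error bounds in randomly perturbed Generalized Nash Equilibrium Problems with nonsmooth composite payoff functions

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study the error bound constant of the KKT system of a generalized Nash equilibrium problem. The nonsmooth terms and the constraints are given by arbitrary closed convex functions composed with Lipschitz mappings having Lipschitz partial derivatives. Under a uniformly distributed canonical perturbation, the constant on a given ball exceeds $t$ with probability at most $C(\log\log t)^{d+2}/\log t$. Here $d$ is the number of primal and dual variables, and $C$ does not depend on the convex functions. The power one of $\log t$ is the best that is valid in all dimensions: for even $d\ge6$, some two-player games give a probability at least $c(\log t)^{-d/(d-2)}$. When a shared constraint receives a common perturbation, the estimate holds for variational equilibria and fails for the set of all equilibria.

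**KEYWORDS** Generalized Nash equilibrium problem; nonsmooth analysis; error bounds; metric subregularity; stability analysis; quantitative Sard theorem

**AMS SUBJECT CLASSIFICATIONS** 91A10; 49K40; 49J53; 28A75

## 1. Introduction

This paper concerns error bounds for the generalized Nash equilibrium problem (GNEP) with nonsmooth payoff functions. An error bound for the KKT system controls the stability of equilibria and the convergence of Newton-type methods [1]. For smooth data, sufficient conditions are given in [2–4], and related stability properties are characterized in [5,6]. Maréchal and Correa [7] treat nonsmooth payoffs under strict complementarity and a coderivative condition. They leave open the case where strict complementarity fails and, in their two-player model, the case where both players are at a kink.

Another way to proceed is to perturb the game at random. Regularity is generic for smooth games [8] and for tame set-valued mappings [9]. For square Lipschitz systems and for convex functions, the area formula gives nondegeneracy at almost every parameter [10,11]. These results do not say how large the error bound constant is. Estimates of its distribution come from Yomdin's quantitative Sard theorem [12] and from the theory of condition numbers [13]. They decay like a power of $t$, but they rely on higher derivatives or on algebraic degrees, which a general convex function does not provide.

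In this paper, we estimate this distribution for games of composite form, uniformly in their convex terms. Let $\kappa_R$ be the error bound constant on a ball of radius $R$, and let $d$ be the number of primal and dual variables. For a canonical perturbation drawn uniformly from the unit ball, Theorem 4.1 gives
$$\mathbb P(\kappa_R>t)\le C\,\frac{(\log\log t)^{d+2}}{\log t}.$$
The constant depends only on $d$, $R$ and Lipschitz bounds for the differentiable data. No strict complementarity, coderivative condition, monotonicity or tameness is assumed.

Theorem 6.2 shows that the power of $\log t$ cannot exceed $d/(d-2)$ for even $d\ge6$. Thus $\log^+\kappa_R$, the number of digits lost between the residual and the distance to a solution, has bounded moments of every order below one. For each order above one, some game has an infinite moment. This measures, for random perturbations, the gap between approximate equilibria and points near exact equilibria, whose worst case is studied in [14].

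The upper bound counts the scales at which a Lipschitz mapping is far from affine, as Dorronsoro [15] and Jones [16] do. It also uses Lipschitz truncation in the spirit of [17]. The main new step is Lemma 3.2, which bounds the measure of the nearly attained values linearly in an $L^2$ energy. This makes the power of $\log t$ independent of the dimension. The examples adapt Kaufman's singular mapping [18] and the dipoles of Brezis, Coron and Lieb [19]. The use of branching dipoles at a critical exponent is inspired by Bethuel [20].

Section 2 describes the games. Section 3 proves an estimate for Lipschitz mappings, and Section 4 applies it to the GNEP. Section 5 gives consequences for stability. Section 6 contains the lower bounds, with one construction deferred to Appendix 1.

### 1.1. Some notations

The Euclidean norm is $\|\cdot\|$, and $B(x,r)$ and $\bar B(x,r)$ are the open and closed balls. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_2$ the Frobenius norm. The Jacobian matrix of $f$ is $Jf$. The Lebesgue measure of a set $E$ is $|E|$, and $\operatorname{dist}(x,\emptyset)=+\infty$. A dyadic number is an integer power of 2. The letters $c,C$ denote positive constants which may change from line to line. Outside Sections 4 and 5, they depend only on the dimension.

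## 2. The Generalized Nash Equilibrium Problem

There are $p\ge2$ players. Player $\nu$ controls $x^\nu\in\mathbb R^{n_\nu}$, and we write $x=(x^\nu,x^{-\nu})\in\mathbb R^n$. Given $x^{-\nu}$, player $\nu$ minimizes
$$\theta^\nu(x):=\psi^\nu(x)+\varphi^\nu\big(g^\nu(x)+u^\nu\big)-\langle v^\nu,x^\nu\rangle,\tag{1}$$
where $g^\nu:\mathbb R^n\to\mathbb R^{m_\nu}$. We set $m:=\sum_\nu m_\nu$ and $d:=n+m$. The vector $w=(v,u)\in\mathbb R^d$ is the canonical perturbation, and $S(w)$ denotes the set of equilibria.

Our assumptions are the following.

(1) Each $\varphi^\nu:\mathbb R^{m_\nu}\to\mathbb R\cup\{+\infty\}$ is proper, lower semicontinuous and convex.

(2) The functions $\psi^\nu$ and $g^\nu$ are differentiable in $x^\nu$, and the mappings
$$F:=(\nabla_{x^\nu}\psi^\nu)_\nu,\qquad g:=(g^\nu)_\nu,\qquad G:=\operatorname{diagblock}\big\{(J_{x^\nu}g^\nu)^\top\big\}$$
are locally Lipschitz in $x$.

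(3) The function $\psi^\nu+\langle\lambda^\nu,g^\nu\rangle$ is convex in $x^\nu$ for every $\lambda^\nu$ in the domain of the conjugate $(\varphi^\nu)^*$.

Inequality and conic constraints enter through indicator functions. The class contains the two-player games of [7, Section 6]. It also allows kinks that depend on the strategies of several players.

Put $\varphi(a):=\sum_\nu\varphi^\nu(a^\nu)$. The KKT system, in the unknown $z=(x,\lambda)\in\mathbb R^d$, is
$$F(x)+G(x)\lambda=v,\qquad \lambda\in\partial\varphi(g(x)+u).\tag{2}$$
We denote its solution set by $\Omega(w)$. Assumption (3) serves only to ensure that $(x,\lambda)\in\Omega(w)$ implies $x\in S(w)$.

Let $P:=(I+\partial\varphi)^{-1}$ be the proximal mapping. Both $P$ and $I-P$ are 1-Lipschitz. The set $\Omega(w)$ is the zero set of
$$\Phi_w(z):=\begin{pmatrix}F(x)+G(x)\lambda-v\\ g(x)+u-P(g(x)+u+\lambda)\end{pmatrix}.\tag{3}$$
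For inequality constraints, the second component is $-\min\{\lambda,-g(x)-u\}$.

**Definition 1:** For $R>0$, the error bound constant $\kappa_R(w)\in[0,+\infty]$ is the infimum of the numbers $\kappa\ge0$ such that
$$\forall z\in\bar B(0,R),\qquad \min\{1,\operatorname{dist}(z,\Omega(w))\}\le\kappa\,\|\Phi_w(z)\|.\tag{4}$$

Since $\Omega$ has a closed graph, the sets $\{\kappa_R>t\}$ are open. Inequality (4) is stronger than metric subregularity at the solutions in $B(0,R)$. It also says that every point of this ball with a small residual is close to a solution.

## 3. Nearly attained values of Lipschitz mappings

In this section $d\ge2$, and $f:\mathbb R^d\to\mathbb R^d$ is 1-Lipschitz.

**Definition 2:** For $t>1$, $E_t(f)$ is the open set of all $y\in\mathbb R^d$ for which there exist $x\in B(0,1)$ and $r\in(0,1]$ with
$$\|f(x)-y\|<r/t\qquad\text{and}\qquad y\notin f(\bar B(x,r)).$$

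If $y\notin E_t(f)$, then
$$x\in B(0,1),\ \ \|f(x)-y\|<1/t\quad\Longrightarrow\quad \operatorname{dist}(x,f^{-1}(y))\le t\,\|f(x)-y\|.\tag{5}$$

We first work at a single scale. In the next three lemmas, $j\ge7$ is an integer and $\varepsilon:=2^{-j}$. We are given a smooth 1-Lipschitz mapping $\bar f$ with $\sup\|f-\bar f\|\le\varepsilon^4$, and a matrix $A$ with $\|A\|\le1$. We set
$$e:=\int_{B(0,6)}\|J\bar f-A\|_2^2,\qquad N:=\Big\{y:\ \operatorname{dist}\big(y,f(\bar B(0,\tfrac18))\big)\le\varepsilon^2,\ \ y\notin f(\bar B(0,1))\Big\}.$$
After orthogonal changes of coordinates in the source and the target, $A=\operatorname{diag}(\sigma_1,\dots,\sigma_d)$ with $1\ge\sigma_1\ge\dots\ge\sigma_d\ge0$. We write $y=(y',y'')\in\mathbb R^{d-2}\times\mathbb R^2$.

The first lemma replaces $f$ by a small Lipschitz perturbation of $A$, outside a small set of values.

**Lemma 3.1:** *There is a constant $C_1=C_1(d)$ with the following property. Let $\tau:=\max\{\sigma_{d-1},C_1\sqrt e,\varepsilon\}$, and suppose that $\tau\le1$. Then there exist a $(\tau/4)$-Lipschitz mapping $\tilde b:\mathbb R^d\to\mathbb R^d$ and a set $Z$ with $|Z|\le Cj^{d+1}e$ such that $h(x):=Ax+\tilde b(x)$ satisfies*
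$$\forall x\in\bar B(0,1),\ \forall y\notin Z,\qquad \|f(x)-h(x)\|\le\max\big\{4\varepsilon^2,\ \tfrac12\|f(x)-y\|\big\}.\tag{6}$$

**Proof:** The mapping $b(x):=\bar f(x)-Ax$ is 2-Lipschitz. Let $b_s(x)$ be its mean over $B(x,s)$, and let $a(x,s)^2$ be the mean of $\|Jb\|_2^2$ over this ball. Poincaré's inequality gives
$$B(\xi,s/2)\subset B(x,s)\quad\Longrightarrow\quad\|b_{s/2}(\xi)-b_s(x)\|\le Cs\,a(x,s).\tag{7}$$

*Construction of $\tilde b$.* Let $c_0>0$ be a small constant, to be fixed below. Choose $C_1$ so large that $a(x,2)\le c_0\tau$ on $\bar B(0,1)$. For $x\in\bar B(0,1)$, let $s(x)$ be the smallest dyadic $s\in[\varepsilon^2,2]$ such that $a(x,s')\le c_0\tau$ for all dyadic $s'\in[s,2]$. Put $W(x):=b_{s(x)}(x)$.

Given $x,\xi\in\bar B(0,1)$, let $s$ be the smallest dyadic number not less than $\max\{\|x-\xi\|,s(x),s(\xi)\}$. Both $B(x,s)$ and $B(\xi,s)$ contain the ball of radius $s/2$ centred at $(x+\xi)/2$. We apply (7) to these inclusions, and along the dyadic scales from $s$ down to $s(x)$ and $s(\xi)$. This yields
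$$\|W(x)-W(\xi)\|\le L\big(\|x-\xi\|+s(x)+s(\xi)\big),\qquad L:=Cc_0\tau .$$
Fix $c_0$ so that $\sqrt d\,L\le\tau/4$, and define each coordinate of $\tilde b$ by
$$\tilde b_i(x):=\inf_{\xi\in\bar B(0,1)}\big\{W_i(\xi)+L\big(\|x-\xi\|+s(\xi)\big)\big\}.$$
Then $\tilde b$ is $(\tau/4)$-Lipschitz, and $\|\tilde b(x)-W(x)\|\le\tau s(x)/4$ on $\bar B(0,1)$. If $s(x)=\varepsilon^2$, then
$$\|f(x)-h(x)\|\le\varepsilon^4+2\varepsilon^2+\varepsilon^2/4\le4\varepsilon^2,$$
so (6) holds at $x$.

*Construction of $Z$.* Suppose that $s(x)>\varepsilon^2$. Choose a dyadic $\rho\in[\varepsilon^4,s(x)]$ which maximizes $\rho\,a(x,\rho)$, and call the maximum $\mu$. Since $a(x,s(x)/2)>c_0\tau$, we have
$$\mu\ge c_0\tau s(x)/2\ge c_0\varepsilon^3.\tag{8}$$
There are at most $4j+2$ dyadic numbers in $[\varepsilon^4,s(x)]$. For each such number $s$, (7) gives $\|b(x)-b_s(x)\|\le2\varepsilon^4+Cj\mu\le Cj\mu$. Together with (8), this implies
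$$\|f(x)-h(x)\|\le Cj\mu.\tag{9}$$

For every dyadic $\rho$, fix a grid of cubes of diameter $\rho$. Let $Q$ be a cube of the grid of diameter $\rho$ that contains $x$, and let $x_Q$ be its centre. Put
$$\mu_Q:=\rho\,a(x_Q,2\rho),\qquad y_Q:=Ax_Q+b_{2\rho}(x_Q).$$
Since $B(x,\rho)\subset B(x_Q,2\rho)$, we have $\mu\le C\mu_Q$. By (7), it follows that
$$\|f(x)-y_Q-A(x-x_Q)\|\le Cj\mu_Q.$$
Moreover $\|A(x-x_Q)\|\le\rho$, and (8) gives $\|(A(x-x_Q))''\|\le\tau\rho\le C\mu_Q$. In view of (9), the ball $\bar B\big(f(x),2\|f(x)-h(x)\|\big)$ is contained in
$$Z_Q:=\big\{y:\ \|y'-y_Q'\|\le\rho+Cj\mu_Q,\ \ \|y''-y_Q''\|\le Cj\mu_Q\big\}.$$
Hence (6) holds at $x$ for every $y\notin Z_Q$.

Since $\mu_Q\le C\rho$, we have
$$|Z_Q|\le Cj^d\rho^{d-2}\mu_Q^2\le Cj^d\int_{B(x_Q,2\rho)}\|Jb\|_2^2 .$$
Let $Z$ be the union of the sets $Z_Q$ over all dyadic $\rho\in[\varepsilon^4,2]$ and all cubes of diameter $\rho$ that meet $\bar B(0,1)$. For each $\rho$, the balls $B(x_Q,2\rho)$ lie in $B(0,6)$ and have bounded overlap. Thus $|Z|\le Cj^{d+1}e$. □

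The next lemma is the central estimate.

**Lemma 3.2:** *One has $|N|\le C(j^{d+1}e+\varepsilon)$.*

**Proof:** We have $N\subset B(f(0),1)$. If $\tau>1$, then $e\ge c$ and there is nothing to prove. Otherwise, take $h$ and $Z$ from Lemma 3.1. It suffices to show that $|N\setminus Z|\le C(e+\varepsilon)$. After a translation of the target, we may assume that $\tilde b(0)=0$.

Let $y\in N\setminus Z$, and choose $x_0\in\bar B(0,1/8)$ with $\|f(x_0)-y\|\le\varepsilon^2$. By (6),
$$\|h(x_0)-y\|\le5\varepsilon^2.\tag{10}$$

*Case 1: $\tau>\sigma_{d-1}$.* The mapping $h$ is 2-Lipschitz, and $h''$ is $2\tau$-Lipschitz. By (10), $\|y'\|\le1$ and $\|y''\|\le\tau+5\varepsilon^2$. Hence $|N\setminus Z|\le C\tau^2\le C(e+\varepsilon^2)$.

*Case 2: $\tau=\sigma_{d-1}\ge\varepsilon$.* Define
$$\Psi(x):=x+\Big(\frac{\tilde b_1(x)}{\sigma_1},\dots,\frac{\tilde b_{d-1}(x)}{\sigma_{d-1}},0\Big).$$
The mapping $\Psi-I$ is $\frac14$-Lipschitz and vanishes at $0$. So $\Psi$ is a homeomorphism of $\mathbb R^d$, and $\Psi^{-1}$ is $\frac43$-Lipschitz. For $(\zeta,s)\in\mathbb R^{d-1}\times\mathbb R$, we have
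$$h\circ\Psi^{-1}(\zeta,s)=\big(\sigma_1\zeta_1,\dots,\sigma_{d-1}\zeta_{d-1},H(\zeta,s)\big),$$
where $H$ is 2-Lipschitz.

Put $\zeta(y):=(y_i/\sigma_i)_{i<d}$. Let $H_-$ and $H_+$ be the minimum and the maximum of $H(\zeta(y),\cdot)$ on $[-\frac14,\frac14]$, attained at $s_-$ and $s_+$. These numbers depend only on $(y_1,\dots,y_{d-1})$. The point $(\zeta_0,s_0):=\Psi(x_0)$ has norm at most $5/32$. By (10), $\|\zeta_0-\zeta(y)\|\le5\varepsilon$, and therefore
$$H_--15\varepsilon\le y_d\le H_++15\varepsilon .$$

Suppose that $H_-+20\varepsilon<y_d<H_+-20\varepsilon$. Let $Y$ be the product of $\bar B(\zeta(y),5\varepsilon)$ and the segment with endpoints $s_-$ and $s_+$. Then $Y\subset B(0,3/4)$, so $\Psi^{-1}(Y)\subset B(0,1)$.

On the lateral boundary of $Y$, we have $\|h\circ\Psi^{-1}-y\|\ge5\varepsilon\tau\ge5\varepsilon^2$. On its two ends, $H-y_d$ has opposite signs and absolute value greater than $10\varepsilon$. Hence $h\circ\Psi^{-1}$ has Brouwer degree $\pm1$ on $Y$ at $y$.

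For $x\in\Psi^{-1}(\partial Y)$, the point $y$ is not on the segment $[f(x),h(x)]$. Indeed, we would otherwise have
$$\|f(x)-h(x)\|=\|f(x)-y\|+\|y-h(x)\|\ge\|f(x)-y\|+5\varepsilon^2,$$
contrary to (6). So $f\circ\Psi^{-1}$ has the same degree, and $y\in f(B(0,1))$. This contradicts $y\in N$.

Consequently, $y_d$ lies within $20\varepsilon$ of $H_-$ or of $H_+$. Fubini's theorem gives $|N\setminus Z|\le C\varepsilon$. □

The error $\varepsilon$ cannot be summed over infinitely many scales. For small energies we use the following lemma instead.

**Lemma 3.3:** *Suppose that $e<\varepsilon$, and put $\eta:=\varepsilon^{1/(d+2)}$. For every $y\in N$,*
$$\big|\{x\in B(0,1):\|f(x)-y\|\le C\eta\}\big|\ge c\,\eta^{d-1}.$$

**Proof:** Let $b$ be as in Lemma 3.1. By Poincaré's inequality, $\int_{B(0,2)}\|b-b_2(0)\|^2\le Ce$. If $\|b(x)-b_2(0)\|=\mu$ at a point of $\bar B(0,1)$, then $\|b-b_2(0)\|\ge\mu/2$ on $B(x,\mu/8)\subset B(0,2)$. Hence $\mu^{d+2}\le C\varepsilon$.

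With $x_0$ as in the previous proof, we obtain a constant $C_2$ such that
$$\forall x\in\bar B(0,1),\qquad\|f(x)-y-A(x-x_0)\|\le C_2\eta .$$
If $\sigma_d\ge2C_2\eta$, the mapping $x\mapsto x-A^{-1}(f(x)-y)$ sends $\bar B(x_0,1/2)$ into itself. A fixed point would solve $f(x)=y$, which is excluded. Thus $\sigma_d<2C_2\eta$.

Consider the cylinder centred at $x_0$, of length $1/2$ and radius $\eta/4$, parallel to the last coordinate axis. It has volume $c\eta^{d-1}$, and $f$ maps it into $\bar B(y,C\eta)$. □

We can now combine the scales.

**Theorem 3.4:** *For every 1-Lipschitz mapping $f:\mathbb R^d\to\mathbb R^d$ and every $t\ge16$,*
$$|E_t(f)|\le C\,\frac{(\log\log t)^{d+2}}{\log t}.$$

**Proof:** Since $E_t(f)\subset B(f(0),2)$, we may assume that $t$ is large. The set $E_t(f)$ depends only on the restriction of $f$ to $B(0,2)$. We compose $f$ with the 1-Lipschitz radial mapping
$$\pi(x):=\min\{\|x\|,(4-\|x\|)_+\}\,x/\|x\|,\qquad\pi(0):=0.\tag{11}$$
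We may therefore assume that $\int\|Jf\|_2^2\le C$.

Let $\varepsilon=2^{-j}$ be the largest dyadic number not exceeding $(\log t)^{-(d+2)}$. Then $j\le C\log\log t$ and $\eta:=\varepsilon^{1/(d+2)}\le1/\log t$. Put $\ell_k:=\varepsilon^{4k}$.

*Step 1: the energies are summable.* Let $\gamma_s$ be the centred Gaussian density with covariance $s^2I/d$. The function $V(s):=\int\|Jf*\gamma_s\|_2^2$ is nonincreasing and bounded by $C$.

For $k\ge1$, put $f_k:=f*\gamma_{\ell_{k+1}}$ and $A_k:=Jf_k*\gamma_{\ell_k}$. Then $f_k$ is 1-Lipschitz, $\|f-f_k\|\le\varepsilon^4\ell_k$, and $\|A_k(x)\|\le1$. The local variance
$$D_k(x):=\int\|Jf_k(\xi)-A_k(x)\|_2^2\,\gamma_{\ell_k}(x-\xi)\,d\xi$$
satisfies
$$\int D_k=V(\ell_{k+1})-V\big((\ell_k^2+\ell_{k+1}^2)^{1/2}\big)\le V(\ell_{k+1})-V(\ell_{k-1}).$$

Let $\mathcal Q_k$ be the family of cubes that meet $B(0,1)$ in a grid of diameter $\ell_k/8$. In each $Q\in\mathcal Q_k$, choose a point $x_Q$ at which $D_k$ does not exceed its mean over $Q$. Put
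$$e_Q:=\ell_k^{-d}\int_{B(x_Q,6\ell_k)}\|Jf_k-A_k(x_Q)\|_2^2\le CD_k(x_Q).$$
The sum over $k$ telescopes, and we obtain
$$\sum_{k\ge1}\sum_{Q\in\mathcal Q_k}\ell_k^d\,e_Q\le C.\tag{12}$$

*Step 2: each point of $E_t(f)$ is nearly attained at many scales.* For $Q\in\mathcal Q_k$, define
$$N_Q:=\Big\{y:\ \operatorname{dist}\big(y,f(\bar B(x_Q,\ell_k/8))\big)\le\varepsilon^2\ell_k,\ \ y\notin f(\bar B(x_Q,\ell_k))\Big\}.$$
Let $y\in E_t(f)$, with $x$ and $r$ as in Definition 2. If $r/(t\varepsilon^2)\le\ell_k\le r/2$ and $x\in Q\in\mathcal Q_k$, then $y\in N_Q$. For large $t$, at least $c\,j^{-1}\log t$ integers $k\ge1$ satisfy these inequalities.

*Step 3: counting.* The preceding lemmas apply to $N_Q$ after a translation and a rescaling of the source and the target by $\ell_k$.

If $e_Q\ge\varepsilon$, Lemma 3.2 gives $|N_Q|\le Cj^{d+1}\ell_k^de_Q$. By (12) and Markov's inequality, the points belonging to at least $c\,j^{-1}\log t$ such sets have measure at most $Cj^{d+2}/\log t$.

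Every other point $y\in E_t(f)$ belongs to some $N_Q$ with $e_Q<\varepsilon$. Let $\mathfrak m$ be the image under $f$ of the Lebesgue measure on $B(0,2)$. By Lemma 3.3,
$$\mathfrak m(\bar B(y,s))\ge c\,s^d/\eta\qquad\text{for }s=C\eta\ell_k.$$
The weak-type inequality for the Hardy–Littlewood maximal function of $\mathfrak m$ shows that these points have measure at most $C\eta\le C/\log t$. □

## 4. Error bounds for the GNEP without strict complementarity

From now on, $\mathbb P$ denotes the uniform probability on the unit ball of perturbations.

**Theorem 4.1:** *Suppose that assumptions (1) and (2) hold. Let $R>0$, and suppose that $F$, $G$ and $g$ are bounded by $M$ and $M$-Lipschitz on $\bar B(0,R+1)$. There is a constant $C=C(d,M,R)$, independent of the functions $\varphi^\nu$, such that*
$$\forall t\ge16,\qquad\mathbb P(\kappa_R>t)\le C\,\frac{(\log\log t)^{d+2}}{\log t}.$$
*In particular, for every $q\in(0,1)$, the expectation of $(\log^+\kappa_R)^q$ is bounded by a constant depending only on $d$, $M$, $R$ and $q$.*

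**Proof:** Inequality (4) involves only solutions in $B(0,R+1)$. By composing $F$, $G$ and $g$ with the projection onto $\bar B(0,R+1)$, we may assume that their bounds hold everywhere.

Following Robinson [21], we introduce the normal mapping
$$\mathcal N(x,\eta):=\big(F(x)+G(x)(\eta-P\eta),\ P\eta-g(x)\big).$$
If $\mathcal N(x,\eta)=w$, then $(x,\eta-P\eta)\in\Omega(w)$.

Let $\|w\|\le1$, and let $z=(x,\lambda)\in\bar B(0,R)$ satisfy $\|\Phi_w(z)\|<1$. If there is no such pair, then $\kappa_R\le1$ on the unit ball and we are done. Write $\Phi_w(z)=(\Phi_1,\Phi_2)$ and $\eta:=g(x)+u+\lambda$. Then
$$\eta-P\eta=\lambda+\Phi_2,\qquad\mathcal N(x,\eta)-w=\big(\Phi_1+G(x)\Phi_2,\,-\Phi_2\big).\tag{36}$$
We have $\|(x,\eta)\|<R':=2R+M+2$ and $\|P\eta\|\le M+2$. The existence of one such $\eta$ bounds $\|P(0)\|$ in terms of $M$ and $R$. Hence $\mathcal N$ is $L$-Lipschitz on $\bar B(0,2R')$, for some $L=L(M,R)\ge M+2$.

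Let $f$ be a 1-Lipschitz extension to $\mathbb R^d$ of the mapping $\zeta\mapsto\mathcal N(R'\zeta)/(LR')$, defined on $\bar B(0,2)$. Let $s\ge16$, and suppose that $y:=w/(LR')\notin E_s(f)$. By (36), the point $\zeta:=(x,\eta)/R'$ satisfies $\|f(\zeta)-y\|\le\|\Phi_w(z)\|/R'$.

If $\|\Phi_w(z)\|<1/s$, then (5) gives a solution $(x',\eta')$ of $\mathcal N=w$ within distance $s\|\Phi_w(z)\|$ of $(x,\eta)$. Since $I-P$ is 1-Lipschitz, the first identity in (36) yields
$$\operatorname{dist}(z,\Omega(w))\le(s+1)\|\Phi_w(z)\|.$$
If $\|\Phi_w(z)\|\ge1/s$, then (4) holds trivially at $z$ with $\kappa=s$. Thus $\kappa_R(w)\le s+1$.

The excluded perturbations have measure at most $(LR')^d|E_s(f)|$, and Theorem 3.4 gives the estimate. The bound on the moments follows by integration. □

**Remark 4.2:** The proof does not use the block structure of $G$. It therefore also applies to the KKT system of variational equilibria, in which a shared constraint has one multiplier and one perturbation. In (1), by contrast, each player's copy of a shared constraint has its own perturbation. Example 6.4 shows that one of these two conventions is needed.

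## 5. Application to stability in the GNEP

In [7, Proposition 5.3], the nonsmooth part of each payoff is independent of the parameter. The continuity of the residual (3) allows the kinks to move as well.

**Proposition 5.1:** *Under the hypotheses of Theorem 4.1, let $\delta\in(0,1/2)$. There is a set of perturbations $w$ of probability at least $1-\delta$, and a constant $\kappa$ with*
$$\log\kappa\le C\,\delta^{-1}\big(1+\log\delta^{-1}\big)^{d+2},\qquad C=C(d,M,R),$$
*such that the following statements hold for every $w$ in this set and every $\epsilon\in(0,1]$.*

(1) *Consider a second game whose data $\tilde F,\tilde G,\tilde g$ differ from $F,G,g$ by at most $\epsilon$ on $\bar B(0,R)$. Suppose that every point of the graph of $\partial\tilde\varphi$ is within $\epsilon$ of the graph of $\partial\varphi$. Then each KKT point $z\in\bar B(0,R)$ of the second game, for the same $w$, satisfies*
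$$\min\{1,\operatorname{dist}(z,\Omega(w))\}\le\kappa\,\epsilon.$$

(2) *Suppose that assumption (3) holds, and that no player can lower the loss at $x$ by more than $\epsilon$. Suppose also that each player's problem, given $x^{-\nu}$, has a Lagrange multiplier $\lambda^\nu$, with $\|(x,\lambda)\|\le R$. Then*
$$\min\{1,\operatorname{dist}(x,S(w))\}\le\kappa\sqrt\epsilon .$$

**Proof:** By Theorem 4.1, the stated bound holds for $\log\kappa_R(w)$ with probability at least $1-\delta$. It remains to estimate the residuals.

(1) The mapping $(a,\lambda)\mapsto a-P(a+\lambda)$ is 1-Lipschitz in each argument and vanishes on the graph of $\partial\varphi$. Hence $\|\Phi_w(z)\|\le(R+4)\epsilon$.

(2) Consider the Lagrangian
$$\mathcal L^\nu(\xi):=\psi^\nu(\xi,x^{-\nu})+\langle\lambda^\nu,g^\nu(\xi,x^{-\nu})+u^\nu\rangle-(\varphi^\nu)^*(\lambda^\nu)-\langle v^\nu,\xi\rangle.$$
To say that $\lambda^\nu$ is a Lagrange multiplier means that $\inf\mathcal L^\nu=\inf\theta^\nu(\cdot,x^{-\nu})$. Thus
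$$\inf\mathcal L^\nu\le\mathcal L^\nu(x^\nu)\le\theta^\nu(x)\le\inf\mathcal L^\nu+\epsilon.$$
A descent step of length $\sqrt\epsilon$ from $x^\nu$ shows that $\|\nabla\mathcal L^\nu(x^\nu)\|\le C\sqrt\epsilon$.

The same inequalities show that $\lambda^\nu$ is an $\epsilon$-subgradient of $\varphi^\nu$ at $a:=g^\nu(x)+u^\nu$. Let $a'$ be the proximal point of $a+\lambda^\nu$ for $\varphi^\nu$. Then $a+\lambda^\nu-a'\in\partial\varphi^\nu(a')$. Adding the two subgradient inequalities gives $\|a-a'\|^2\le\epsilon$. Therefore $\|\Phi_w(x,\lambda)\|\le C\sqrt\epsilon$. □

## 6. Lower bounds in two-player games

We begin with mappings whose image is null but very dense.

**Proposition 6.1:** *Let $k\ge3$ and $t\ge16$. There is a 1-Lipschitz mapping $f:\mathbb R^k\to\bar B(0,1/4)$ such that $|f(\mathbb R^k)|=0$ and*
$$\big|\{y:\operatorname{dist}(y,f(B(0,1)))<1/t\}\big|\ge c\,(\log t)^{-k/(k-1)}.$$

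**Proof:** See Appendix 1. □

**Theorem 6.2:** *Let $d=2k\ge6$. For each $t\ge16$, there is an unconstrained two-player game satisfying assumptions (1)–(3), with bounds on its data that depend only on $d$, such that*
$$\mathbb P(\kappa_6>t)\ge c\,(\log t)^{-d/(d-2)}.$$
*There is also a single such game for which $(\log^+\kappa_6)^q$ has infinite expectation for every $q>d/(d-2)$. In these games, the losses are strongly convex in the player's own variable, and equilibria exist for every perturbation.*

**Proof:** Take $f$ from Proposition 6.1. Let $\chi$ be a fixed smooth cut-off function, equal to 1 on $B(0,3)$ and to 0 outside $B(0,4)$. Put $T(\xi):=\chi(\xi)(\xi-f(\xi))$. For $x^1,x^2\in\mathbb R^k$, set
$$\psi^1:=\tfrac12\|x^1\|^2-\langle x^1,T(x^2)\rangle,\qquad\psi^2:=\tfrac12\|x^2\|^2-\langle x^2,x^1\rangle,$$
with $m=0$. Then
$$\Phi_v(x)=\big(x^1-T(x^2)-v^1,\ x^2-x^1-v^2\big).$$
Equilibria correspond to solutions of $x^2-T(x^2)=y$, where $y:=v^1+v^2$. They exist by Brouwer's theorem.

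Suppose that $y\notin f(\mathbb R^k)$, and that $\|f(\xi)-y\|<1/t$ for some $\xi\in B(0,1)$. Every equilibrium then has $\|x^2\|\ge3$. The point $(\xi-v^2,\xi)$ is at distance at least 2 from all equilibria, and its residual is $(f(\xi)-y,0)$. Hence $\kappa_6(v)>t$.

The density of $y$ is bounded below on $B(0,1/2)$. The first assertion follows, since $k/(k-1)=d/(d-2)$.

For the second, let $f_i$ be given by Proposition 6.1 for $t_i:=\exp(3+2^{i^2})$. Choose disjoint balls $B(a_i,4r_i)\subset B(0,1)$ with $r_i=c2^{-i}$. With $\pi$ as in (11), put
$$f(x):=\sum_i r_i\Big[f_i\Big(\pi\Big(\frac{x-a_i}{r_i}\Big)\Big)-f_i(0)\Big].$$
The summands have disjoint supports, so $f$ is 1-Lipschitz and has a null image. The associated game satisfies
$$\mathbb P(\kappa_6>t_i)\ge c\,2^{-ik}(\log t_i)^{-d/(d-2)}.$$
Letting $i\to\infty$ shows that the moments of order $q>d/(d-2)$ are infinite. □

Since $d/(d-2)\to1$, no power of $\log t$ greater than one can replace that of Theorem 4.1 in all dimensions.

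In Theorem 6.2, the irregularity lies in the interaction between the players. The convex terms alone also exclude a polynomial bound.

**Proposition 6.3:** *There are fixed quadratic functions $\psi^1,\psi^2$ and fixed linear mappings $g^1,g^2$ with the following property. For each $t\ge16$, some convex functions $\varphi^1,\varphi^2$ give $\mathbb P(\kappa_6>t)\ge c(\log t)^{-6}$.*

**Proof:** Let $K:=\lceil C\log t\rceil$. Starting from $[0,1]^2$, divide each square into four equal squares and shrink these about their centres by the factor $1-1/(2K)$. Repeat this for $K$ generations.

For a square $Q$ of generation $i$, choose a smooth function $\chi_Q$ with values in $[0,1]$. We require it to equal 1 on $Q$ and to be supported inside the square before shrinking. Its derivatives of order $l\le2$ can be bounded by $C(K2^i)^l$. Label the four children of each square by the four vectors $e_Q\in\{-1,1\}^2$.

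Let $W$ be a smooth 1-periodic function with $|W|\le1$, $|W'|\le1$ and $|W''|\le CK$. We require $|W'|=1$ outside a set of measure $c_1/K$ in each period, where $c_1$ is a small constant. For $a,\xi\in\mathbb R^2$, define
$$h(a,\xi):=\sigma\sum_{i=1}^K4^{-i}\sum_{Q\text{ of generation }i}\chi_Q(\xi)\sum_{l=1}^2e_{Q,l}\,W(2^ia_l),\qquad\sigma:=cK^{-3}.$$
For $c$ small, the first and second derivatives of $h$ have norm at most $1/2$.

At each $\xi$, at most one of the numbers $\chi_Q(\xi)$ lies strictly between 0 and 1. Hence, for every $a$, the image of $\nabla_ah(a,\cdot)$ is a finite union of segments.

Call $a$ good if $|W'(2^ia_l)|=1$ for all $i\le K$ and $l=1,2$. For good $a$, the image of $[0,1]^2$ contains all sums $\sigma\sum_{i\le K}2^{-i}(\pm1,\pm1)$. It therefore comes within $2\sigma2^{-K}$ of each point of $[-\sigma,\sigma]^2$. The points of $[0,1]^2$ that are not good have measure at most $2c_1$.

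Let $x^1,x^2\in\mathbb R^2$, and take
$$\psi^1=0,\qquad g^1(x)=x,\qquad\varphi^1=h+\tfrac12\|\cdot\|^2,\qquad\psi^2=-\langle x^1,x^2\rangle,\qquad g^2(x)=x^2.$$
Let $\varphi^2$ be the indicator function of $[-5,5]^2$. Write $u^1=(u^{11},u^{12})$, and put $a:=u^{11}-v^2$ and $y:=v^1-a$. When the constraint of player 2 is inactive, (2) reduces to
$$x^1=-v^2,\qquad\nabla_ah(a,x^2+u^{12})=y.$$

Let $a\in[0,1]^2$ be good. For almost every $y\in[-\sigma,\sigma]^2$, this system has no solution. However, $y$ is within $2\sigma2^{-K}$ of $\nabla_ah(a,\xi)$ for some $\xi\in[0,1]^2$. The point
$$x=(-v^2,\xi-u^{12}),\qquad\lambda=(\nabla\varphi^1(a,\xi),0)$$
then lies in $\bar B(0,6)$ and has residual less than $1/t$. Its distance to every KKT point is at least 2, since the constraint of player 2 is active at such a point.

The density of $(a,y)$ is bounded below near the origin. For $c_1$ small, this event has probability at least $c\sigma^2\ge c(\log t)^{-6}$. □

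Finally, consider a shared constraint with a common perturbation and one multiplier per player. No uniform decay of any kind holds in this setting.

**Example 6.4:** Start from a cube in the unit ball of $\mathbb R^3$. Divide each cube into 64 equal cubes, shrink these by the factor $4/5$, and repeat for $K$ generations. Take cut-off functions $\chi_Q$ as above, with Lipschitz constant $C5^i$ in generation $i$. Label the children of each cube by the vectors $e_Q\in\{0,\dots,7\}^2$. For $c$ small, the mapping
$$f:=c\sum_{i=1}^K8^{-i}\sum_{Q\text{ of generation }i}\chi_Q\,e_Q$$
from $\mathbb R^3$ to $\mathbb R^2$ is 1-Lipschitz. Its image is null, and it comes within $C8^{-K}$ of each point of $[0,c]^2$.

Let player $\nu$ control $(x^\nu,s^\nu)\in\mathbb R^2\times\mathbb R$, subject to $s^1+s^2+u\le0$. Use the losses of Theorem 6.2 with $T(x^2,s^2):=\chi(x^2)(x^2-f(x^2,s^2))$, and subtract $2s^\nu$ from the loss of player $\nu$.

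Both multipliers are positive, and the conditions on $(s^1,s^2)$ leave $s^2$ free. The argument of Theorem 6.2 applies with $y\in[0,c]^2$ and gives $\mathbb P(\kappa_6>c8^K)\ge c$. The constants and the bounds on the data are independent of $K$.

## 7. Conclusion

For composite games under random canonical perturbations, an error bound holds with a constant whose distribution is controlled independently of the convex terms. The estimate covers points without strict complementarity and points where several players are at a kink. Its decay is logarithmic, and its power of $\log t$ is optimal among those valid in all dimensions.

We have not determined the exact power in a fixed dimension. For even $d\ge6$, it lies between $1$ and $d/(d-2)$, and we do not know whether $\log^+\kappa_R$ always has a finite expectation. Our results also leave aside locally Lipschitz payoffs that are not of the form (1).

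## Appendix 1.

**Proof of Proposition 6.1:** We project each small cell of a box onto its boundary. We then remove the resulting singularities by carrying their degrees along a tree of thin tubes.

Put $K:=\lceil C\log t\rceil$ with $C$ large, and $r:=(c/K)^{1/(k-1)}$ with $c$ small.

*Step 1: the cells.* Let $q:=2^{-1/k}$. Let $Q_0\subset B(0,1)$ be a fixed box centred at $0$, with sides proportional to $1,q,\dots,q^{k-1}$. Bisecting the longest side of such a box $Q$ produces two similar boxes $Q_+$ and $Q_-$, its children.

Write $x_Q$ for the centre of $Q$ and $\ell_Q$ for its diameter, and put $\rho_Q:=r\ell_Q$. Let $\Gamma_Q$ be the segment $[x_{Q_-},x_{Q_+}]$, and let $U_Q$ be its closed $3\rho_Q$-neighbourhood. For small $r$, we have $U_Q\subset Q$ and $\operatorname{dist}(U_Q,\partial Q)\ge c_1\ell_Q$. Each half of $\Gamma_Q$ lies in the wall that bisects the corresponding child.

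Starting from $Q_0$, we bisect each cell $Q$ except in two cases:

- $Q$ is of generation $K$;
- $Q$ meets $U_D$ for some proper ancestor $D$ with $c_1\ell_Q\le10\rho_D$.

The cells that are not bisected are called leaves. A leaf of the second kind lies within $C\rho_D$ of $\Gamma_D$. For a given $D$, such leaves occupy a volume at most $Cr^{k-1}|D|$. Their total volume is thus at most $CKr^{k-1}|Q_0|\le|Q_0|/10$.

We claim that $U_Q\cap U_D=\emptyset$ for distinct cells, unless one is a child of the other. This is clear if their interiors are disjoint. So let $Q$ lie at least two generations below $D$, and suppose that $Q$ meets $U_D$. The parent of $Q$ also meets $U_D$, and it was bisected. Hence $c_1\ell_Q>10q\rho_D>3\rho_D$. The segment $\Gamma_D$ avoids the interior of $Q$, so $\operatorname{dist}(U_Q,\Gamma_D)>3\rho_D$. This proves the claim.

Put $B_Q:=B(x_Q,\rho_Q)$, and let $2B_Q$ be the concentric ball of twice the radius. If $Q$ has parent $Q'$, put $I_Q:=[x_Q,x_{Q'}]$ and $\delta_Q:=\rho_Q/10$. The *zone* of $I_Q$ is its $2\delta_Q$-neighbourhood.

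By the claim, only objects attached to a cell and to its parent or children can meet. Up to similarity, there are finitely many such configurations. For small $r$, it follows that:

- the balls $2B_Q$ are pairwise disjoint;
- a zone meets only those balls $2B_Q$ centred at its endpoints;
- two zones meet only inside a ball $B_Q$ centred at a common endpoint.

*Step 2: the mapping outside the balls.* Let $\Sigma$ be the union of the boundaries of all cells, a null set. On each leaf $Q$, let $\Pi$ be the radial projection from $x_Q$ onto $\partial Q$. The mapping $\Pi$ is the identity on $\Sigma$.

On $X:=Q_0\setminus\bigcup_QB_Q$, define $\alpha$ as follows. A point at distance $s\le2\delta_Q$ from $I_Q$ is moved orthogonally towards $I_Q$, to distance $2(s-\delta_Q)_+$. All other points are fixed.

Define $\omega$ in the same way on the balls $2B_Q$ of the cells that are not leaves. A point at distance $s$ from $x_Q$ is moved radially to distance $2(s-\rho_Q)_+$. All other points are fixed.

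For every leaf $Q$, the set $\omega(\alpha(X))$ is at distance at least $\rho_Q/2$ from $x_Q$. Hence
$$F_0:=\Pi\circ\omega\circ\alpha:X\to\Sigma$$
is locally $(C/r)$-Lipschitz.

Let $T_Q:=\{x\in X:\operatorname{dist}(x,I_Q)\le\delta_Q\}$. If $Q$ is a leaf, then $F_0=x_{Q'}$ on $T_Q$. Otherwise, $F_0(T_Q)\subset I_Q\subset\Sigma$, and $F_0=x_Q$ on $\partial B_Q$.

*Step 3: the tubes.* Choose a Lipschitz mapping $\beta_Q$ from the unit disc orthogonal to $I_Q$ onto $\partial Q$. We require it to equal $x_{Q'}\in\partial Q$ on the boundary of the disc and to have degree one. Here the disc is oriented by the normal $x_Q-x_{Q'}$, and $\partial Q$ by its outer normal. We obtain all the $\beta_Q$ from a single model by similarities.

For $x\in T_Q$, let $\delta_Q\zeta$ be the component of $x-x_Q$ orthogonal to $I_Q$. Set
$$F_1(x):=\begin{cases}\beta_Q(2\zeta)&\text{if }\|\zeta\|\le1/2,\\[2pt] x_{Q'}+(2\|\zeta\|-1)\big(F_0(x)-x_{Q'}\big)&\text{if }1/2\le\|\zeta\|\le1.\end{cases}$$
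Set $F_1:=F_0$ on the rest of $X$. The mapping $F_1$ is locally $(C/r)$-Lipschitz and takes its values in $\Sigma$.

*Step 4: the balls.* Let $Q\ne Q_0$.

If $Q$ is a leaf, then $F_0:\partial B_Q\to\partial Q$ has degree one. The outer normal of $B_Q$ on the cap $T_Q\cap\partial B_Q$ points towards $x_{Q'}$. The modification on this cap therefore adds $-1$ to the degree, and $F_1:\partial B_Q\to\partial Q$ is null-homotopic.

If $Q$ is not a leaf, then $F_1$ maps $\partial B_Q$ into $\Sigma_Q:=\partial Q_+\cup\partial Q_-$. It is constant outside three caps, and its homology class is
$$[\partial Q_+]+[\partial Q_-]-[\partial Q]=0.$$
The polyhedron $\Sigma_Q$ has the homotopy type of a wedge of two $(k-1)$-spheres, and $k\ge3$. By the Hurewicz theorem, $F_1:\partial B_Q\to\Sigma_Q$ is null-homotopic.

A compact polyhedron is a Lipschitz retract of one of its neighbourhoods. So in both cases $F_1$ extends to a Lipschitz mapping on $\bar B_Q$, with values in $\partial Q$ or $\Sigma_Q$ respectively. After rescaling the source by $\rho_Q$ and the target by $\ell_Q$, the boundary mappings belong to a finite list that does not depend on $r$ or $K$. The extensions can therefore be chosen $(C/r)$-Lipschitz.

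*Step 5: conclusion.* The mapping $F_1$ is now defined on $Q_0\setminus B_{Q_0}$. On the convex set $Y:=\{x\in Q_0:x_1\ge\rho_{Q_0}\}$ it is $(C_3/r)$-Lipschitz, for some $C_3\ge4$, and $F_1(Y)\subset\Sigma$.

By Step 1, the leaves of generation $K$ whose centres lie in $Y$ have total volume at least $|Q_0|/4$. For each of them, $F_1(x_Q)\in\partial Q$. All their points therefore lie within $2q^K$ of $F_1(Y)$.

Let $\pi_Y$ be the projection onto $Y$, and put $f:=(r/C_3)\,F_1\circ\pi_Y$. This mapping is 1-Lipschitz, takes its values in $\bar B(0,1/4)$, and has a null image. By the choice of $K$, the $(1/t)$-neighbourhood of $f(B(0,1))$ has measure at least
$$c\,r^k\ge c\,(\log t)^{-k/(k-1)}.$$
□
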